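# Inertial gradient dynamics with an arbitrary viscous damping coefficient: an exact criterion for minimization along bounded trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\ddot x+\gamma(t)\dot x+\nabla\Phi(x)=0$ in a Hilbert space, where $\Phi$ is convex and has a minimizer. The coefficient $\gamma\ge0$ is only measurable and locally bounded. We give an explicit condition on $\gamma$ which is equivalent to each of three properties:

- The energy tends to zero along every bounded trajectory, for every such potential that is Lipschitz on bounded sets, differentiable or not.
- Smooth convex potentials admit a common rate of convergence, depending only on bounds for the trajectory, the gradient and the initial energy.
- The damped harmonic oscillator is asymptotically stable under every bi-Lipschitz rescheduling of the damping.

The condition comes with an explicit rate. Under the same bounds, we reduce the worst-case behavior to a scalar problem, up to a factor $\exp(C\sqrt{\ln(1/\varepsilon)})$ in the accuracy $\varepsilon$ and in the number of time intervals.

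## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $\Phi:\mathcal H\to\mathbb R$ is convex, Lipschitz on bounded sets, and has a minimizer $z$. The function $\gamma:[t_0,+\infty[\to\mathbb R_+$ is measurable and locally bounded. We study

$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\xi(t)=0,\qquad \xi(t)\in\partial\Phi(x(t)).$$

A solution has a locally absolutely continuous velocity and satisfies the equation almost everywhere. If $\Phi$ is differentiable, then $\xi=\nabla\Phi(x)$. Set

$$F=\Phi(x)-\min\Phi,\qquad K=\|\dot x\|^2,\qquad W=F+\tfrac12K .$$

The chain rule gives $\dot W=-\gamma K$. We ask which coefficients $\gamma$ force the energy $W$ to zero, and how fast.

### 1.1. Historical presentation

The coefficient $\gamma(t)=\alpha/t$ models Nesterov's method [16]. Sharp rates under geometric assumptions are given in [4, 11]. The threshold $\alpha=3$ for convergence of the trajectories is now established, see [10, 12].

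For general nonincreasing coefficients, Cabot, Engler and Gadat [5] identified the role of the condition $\int^\infty\gamma=+\infty$. Attouch and Cabot [2] obtained rates under integral conditions which, for $\alpha/t$, cover $\alpha>3$. Attouch, Cabot, Chbani and Riahi [3] treated weaker damping. They proved that

$$F(t)=\mathcal O\big(e^{-2r\int_{t_0}^t\gamma}\big)$$

when $\gamma$ is nonincreasing and $\ddot\gamma\ge2r^2\gamma^3$ with $0<r\le1/3$. They raised two difficulties: proving optimality for an arbitrary $\gamma$, and treating weak and strong damping in one theory [3, Section 2 and Remark 4.1]. These are our starting point.

Without monotonicity, even the qualitative question is delicate. It has a long history for the oscillator $\ddot y+\gamma\dot y+y=0$. When $\inf\gamma>0$, Smith [15] found a necessary and sufficient condition for asymptotic stability, see also [1, 8]. When $\gamma$ may be small, its distribution in time matters as well as its size [9]. If $m_n\le\gamma\le M_n$ on disjoint intervals of lengths $T_n$, Pucci and Serrin [13] proved that

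$$\sum_n m_nT_n\min\Big(T_n^2,\frac1{1+m_nM_n}\Big)=+\infty \tag{1}$$

is sufficient, and they treated nonlinear systems as well. Intermittent damping of evolution equations is studied in [6, 7]. The exact criteria known to us all impose an a priori restriction on $\gamma$, such as monotonicity or a lower bound.

### 1.2. Presentation of the results

Set

$$p(t)=e^{\int_{t_0}^t\gamma},\qquad u_c(t)=\frac1{p(t)}\int_c^tp(s)\,ds .$$

Thus $\dot u_c+\gamma u_c=1$ and $u_c(c)=0$. This is the velocity of a particle under unit gravity which is at rest at time $c$. For $I=[a,b]$, define

$$A(I)=\int_a^bu_a(t)\,dt,\qquad D(I)=\min_{c\in I}\int_I\gamma(t)u_c(t)^2dt .$$

The number $A(I)$ is the distance fallen from rest during $I$. The number $D(I)$ is the energy lost when the time of rest is best chosen. For $\delta>0$, let

$$S_\delta(I)=\sup\Big\{\sum_nD(I_n):\ I_n\subset I\text{ non-overlapping compact intervals},\ A(I_n)\le\delta\Big\}.$$

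Our condition is

$$(\mathrm H_\gamma)\qquad \lim_{T\to+\infty}S_\delta([t_0,T])=+\infty\quad\text{for every }\delta>0 .$$

Its failure will be witnessed by a scalar function.

**Definition.** Let $I$ be a compact interval or a closed half-line. For $c\in I$ and $\sigma>0$, the *dip* $J(c,\sigma)$ of *scale* $\sigma$ is the connected component of $c$ in $\{t\in I:|u_c(t)|<\sigma\}$. A family of pairwise disjoint dips $J(c_k,\sigma_k)$, possibly empty, with $\inf\sigma_k>0$, defines a *profile*

$$w=|u_{c_k}|/\sigma_k\ \text{ on }J(c_k,\sigma_k),\qquad w=1\ \text{ elsewhere}.$$

Its *cost* is $\int_I\gamma w^2$. The interval $I$ is *$\varepsilon$-cheap* if it carries a profile of cost at most $10^{-5}$ with scales in $[\sqrt\varepsilon,1/\sqrt\varepsilon]$.

Since $J(c,\sigma)\supset[c,c+\sigma[\,\cap I$, the dips of a profile are locally finite.

For $I=[a,b]$, the *worst-case energy* $\mathcal W(I)$ is the supremum of $W(b)$ over all dimensions $d$, all convex potentials on $\mathbb R^d$ with Lipschitz gradient and a minimizer $z$, and all solutions such that

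$$\|x-z\|\le1,\qquad\|\nabla\Phi(x)\|\le1,\qquad W\le1\quad\text{on }I .$$

The value $1$ is a normalization. Indeed, the dilation $x\mapsto\kappa x$, $\Phi\mapsto\kappa^2\Phi(\cdot/\kappa)$ preserves the equation and multiplies these quantities by $\kappa,\kappa,\kappa^2$.

**Theorem 1.1.** *The following assertions are equivalent.*

*(a) Condition $(\mathrm H_\gamma)$ holds.*

*(b) For all $\mathcal H$ and $\Phi$ satisfying the standing assumptions, $W(t)\to0$ along every bounded solution defined on a half-line.*

*(c) $\mathcal W([t_0,T])\to0$ as $T\to+\infty$.*

*(d) For every increasing bi-Lipschitz bijection $\varphi$ of $[t_0,+\infty[$, all solutions of $\ddot y+\gamma(\varphi(t))\dot\varphi(t)\,\dot y+y=0$ satisfy $(y,\dot y)\to0$.*

*(e) Every profile on a half-line whose scales are all equal has infinite cost.*

**Theorem 1.2.** *There is a universal constant $C$ with the following property. Let $I$ be compact, $0<\varepsilon\le1/2$, and $\Lambda=\exp(C\sqrt{\ln(1/\varepsilon)})$.*

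*(i) If $I$ is $\varepsilon$-cheap, then $\mathcal W(I)\ge\varepsilon/C$.*

*(ii) If $\mathcal W(I)>\varepsilon$, then $I$ is the union of at most $\Lambda$ intervals which are $(\varepsilon/\Lambda)$-cheap.*

In particular, let $T(\varepsilon)$ be the supremum of the lengths of the intervals with $\mathcal W(I)>\varepsilon$. Let $L(\varepsilon)$ be the same supremum for compact $\varepsilon$-cheap intervals. Then, for every $\gamma$ and all small $\varepsilon$,

$$L(2C\varepsilon)\le T(\varepsilon)\le\Lambda\,L(\varepsilon/\Lambda),\qquad\Lambda=\varepsilon^{-o(1)}.$$

These results have three limits. Boundedness cannot be dropped from (b), see Remark 4.1. For individual potentials with Lipschitz gradient, $(\mathrm H_\gamma)$ is sufficient but not necessary, see Remark 4.2; for smooth potentials, necessity holds in the senses (c) and (d). Finally, the factor $\Lambda$ is too coarse to recover the exponents of [3] for $\gamma=\alpha/t$.

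Section 2 contains the upper estimates. Section 3 proves the converse statements and both theorems. Examples are given in Section 4, and perturbations are treated in Section 5. A geometric construction is deferred to Appendix A.

## 2. Rate of dissipation of the energy

Multiplying $\dot u_c+\gamma u_c=1$ by $u_c$ gives

$$A([c,t])=\tfrac12u_c(t)^2+\int_c^t\gamma u_c^2\qquad(t\ge c). \tag{2}$$

Hence

$$D(I)\le A(I),\qquad D(I)\le2A(I)\int_I\gamma. \tag{3}$$

We have $0\le u_c(t)\le t-c$ for $t\ge c$, so $A(I)\le|I|^2/2$. Since $u_c(t)$ decreases with $c$, the function $A$ is monotone under inclusion and superadditive.

**Lemma 2.1.**

*(i) For all $c$ and $a\le b$, we have $A([a,b])\le u_c(a)^2+u_c(b)^2+2\int_a^b\gamma u_c^2$.*

*(ii) If $a\le c\le b$, then $\sqrt{A([a,b])}\le\sqrt{A([a,c])}+\sqrt{A([c,b])}$.*

*(iii) If $q$ is absolutely continuous and $\dot q+\gamma q\ge k>0$ on a compact interval $I$, there is $c\in I$ such that $|q|\ge k|u_c|$ on $I$.*

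*(iv) If $s$ lies between $c$ and $t$, then $u_c(t)^2\ge u_c(s)^2-2\big|\int_s^t\gamma u_c^2\big|$.*

*Proof.* Consider the seminorm $N(f)=\big(\frac12f(b)^2+\int_a^b\gamma f^2\big)^{1/2}$. We have $N(u_a)^2=A([a,b])$ and $N(p(a)/p)^2=1/2$. The identity $u_a=u_c-u_c(a)p(a)/p$ gives (i).

The same argument on $[c,b]$ gives

$$A([a,b])\le\int_a^c\gamma u_a^2+\Big(\sqrt{A([c,b])}+u_a(c)/\sqrt2\Big)^2,$$

and (ii) follows from (2).

In (iii), we have $(pq)'\ge kp$. Take for $c$ the zero of $q$ if there is one, the left endpoint if $q>0$, and the right endpoint if $q<0$. Then integrate from $c$.

For (iv), note that $|u_c|$ decreases on the left of $c$, while $(u_c^2)'\ge-2\gamma u_c^2$ on its right. $\square$

For a solution $x$ and a point $y$, set $q=\langle y-x,\dot x\rangle$. Convexity gives the classical inequality (see [5])

$$\dot q+\gamma q=\langle\xi,x-y\rangle-K\ge\Phi(x)-\Phi(y)-K. \tag{4}$$

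We will apply it to minimizers and also to points $y$ of the trajectory itself. If $\|\xi\|\le G$ almost everywhere, convexity and continuity also give, at every time,

$$\Phi(x(t))-\Phi(y)\le G\|x(t)-y\|. \tag{5}$$

**Lemma 2.2.** *If $K\le k$ on $[s,t]$ and $\int_s^t\gamma K\le k/2$, then $\|x(t)-x(s)\|^2\le4kA([s,t])$.*

*Proof.* Let $h=\frac12\|x-x(s)\|^2$. By (4) and the energy identity,

$$\ddot h+\gamma\dot h\le K+F(s)-F\le2k .$$

Since $h(s)=\dot h(s)=0$, we get $\dot h\le2ku_s$. Integrate once more. $\square$

### 2.1. An explicit rate

**Theorem 2.1.** *Let $x$ be a solution on $[t_1,T]$ with $\|x-z\|\le R$, $\|\xi\|\le G$ and $W(t_1)\le GR$. For every $\delta>0$,*

$$W(T)\le\max\Big\{10^4G^2\delta,\ \frac{4R^2}{S_\delta([t_1,T])}\Big\}.$$

*Proof.* Assume $W(T)>10^4G^2\delta$. Take $I=[a,b]\subset[t_1,T]$ with $A(I)\le\delta$, and set $E=W(a)$, $\Delta=W(a)-W(b)$. Observe that

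$$E\delta\le10^{-4}E^2/G^2\le10^{-4}R^2 .$$

We claim that

$$\Delta\ge\frac{E^2D(I)}{4R^2}. \tag{6}$$

If $\Delta\ge E/64$, this follows from $D(I)\le\delta$. Assume now that $\Delta<E/64$.

*Case 1: $K\le E/4$ on $I$.* With $y=z$, inequality (4) gives $\dot q+\gamma q\ge W-\frac32K\ge E/2$. By Lemma 2.1(iii), there is $c\in I$ with $R\|\dot x\|\ge\frac E2|u_c|$ on $I$. Square, multiply by $\gamma$ and integrate to obtain (6).

*Case 2: $K>E/4$ somewhere on $I$.* By Lemma 2.2 with $k=2E$ and by (5), the oscillation of $F$ on $I$ is at most $G\sqrt{8E\delta}\le E/32$. Since $K=2(W-F)$, we get $K\ge E/8$ throughout $I$. By (3), $\Delta\ge ED(I)/(16\delta)$, which implies (6).

It follows that $1/W(b)-1/W(a)\ge D(I)/(4R^2)$. Since $W$ is nonincreasing, these inequalities can be added over non-overlapping intervals. $\square$

### 2.2. Comparison of the velocity with a profile

Theorem 2.1 uses a single time scale. The next result uses all of them.

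**Theorem 2.2.** *Let $x$ be a solution on $I=[a,b]$ with $\|x-z\|\le R$, $\|\xi\|\le G$ and $E=W(a)>0$. Let $m\ge1$ be an integer with $2^{m^2}>4GR/E$, and set $\lambda=8\cdot64^m$. If*

$$W(a)-W(b)\le\frac E{4\lambda^2},$$

*then there is a profile $w$ on $I$, with scales in $[\sqrt E/(\lambda G),\,R/\sqrt E]$, such that $w\le2\lambda\|\dot x\|/\sqrt E$ on $I$.*

*Proof.* By dilation we may assume $E=1$. Set $\Delta=\int_I\gamma K\le1/(4\lambda^2)$ and $k_n=32^{-n}$. Note that $\lambda^{-2}<k_{m+1}$ and $\Delta\le k_{m+1}/2$.

An *excursion of level $n$* is a component of $\{t\in I:K(t)<k_n\}$, where $1\le n\le m$. Call an excursion $J$ *good* if there are $c$ and $\sigma\in[1/(\lambda G),R]$ such that

$$J(c,\sigma)\subset J,\qquad|u_c|\le\lambda\sigma\|\dot x\|\ \text{ on }J. \tag{7}$$

*Step 1: every time $t_*$ with $\|\dot x(t_*)\|\le1/\lambda$ belongs to a good excursion.* Suppose that this fails for some $t_*$. We construct points $y_0,\dots,y_m$, where $y_0=z$ and, for $n\ge1$, $y_n$ is a point of the trajectory at which $K=k_n$. For such points, the energy identity gives

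$$\Phi(x)-\Phi(y_n)-K\ge\tfrac12k_n-\tfrac32K-\Delta\ge\tfrac14k_n\quad\text{wherever }K\le k_{n+1}. \tag{8}$$

Put $\rho_n=\|x(t_*)-y_n\|/k_n$. Then $\rho_0\le R$, and $\rho_n\ge1/(4G)$ by (5) and (8). We will arrange that $\rho_{n+1}\le2^{-m}\rho_n$. This yields $1/(4G)\le2^{-m^2}R$, a contradiction.

Assume that $y_n$ is constructed, with $n<m$. Let $J$ be the excursion of level $n+1$ containing $t_*$, and let $M=\max_{\bar J}\|x-y_n\|$. By (4), (8) and Lemma 2.1(iii), there is $c\in\bar J$ such that

$$|u_c|\le\frac{4M}{k_n}\|\dot x\|\quad\text{on }\bar J .$$

Lemma 2.1(i) gives $A(\bar J)\le48M^2k_{n+1}/k_n^2$. By Lemma 2.2, the squared diameter of $x(\bar J)$ is at most $192M^2/32^2\le M^2/4$. Hence $M\le2k_n\rho_n$.

The inequality in (7) therefore holds on $\bar J$ with $\sigma=8\rho_n/\lambda$, and this value lies in $[1/(\lambda G),R]$. Since $J$ is not good, the dip $J(c,\sigma)$ contains an endpoint $e$ of $J$ with $K(e)=k_{n+1}$. We have

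$$|u_c(e)|\le\sigma,\qquad|u_c(t_*)|\le\sigma,\qquad\int_J\gamma u_c^2\le\lambda^2\sigma^2\Delta\le\sigma^2/4 .$$

Apply Lemmas 2.1(i) and 2.2 between $t_*$ and $e$. They give

$$\|x(t_*)-x(e)\|^2\le12k_{n+1}\sigma^2\le\sigma^2 .$$

Taking $y_{n+1}=x(e)$, we obtain $\rho_{n+1}\le8\rho_n/(\lambda k_{n+1})\le2^{-m}\rho_n$, as required.

*Step 2: construction of the profile.* Two excursions are nested or disjoint, and there are finitely many levels. So each good excursion lies in a maximal good one, and the maximal ones are disjoint. Choose a dip satisfying (7) in each of them. This defines a profile $w$.

On these dips, $w\le\lambda\|\dot x\|$. On $J\setminus J(c,\sigma)$, Lemma 2.1(iv) gives $u_c^2\ge\sigma^2/2$, so $\|\dot x\|\ge1/(2\lambda)$. Outside the good excursions, $\|\dot x\|>1/\lambda$ by Step 1. Thus $w\le2\lambda\|\dot x\|$ everywhere. $\square$

## 3. Optimality of the condition

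We now turn a profile of small cost into a trajectory that keeps its energy. Placing turning points where the damping acts is a familiar way to defeat intermittent damping of an oscillator [7, 13]. Here the times are imposed by $\gamma$, and one autonomous convex potential has to accommodate all of them.

### 3.1. A scalar motion

A *flight* of frequency $\omega$ is a solution $y\ge0$ of

$$\ddot y+\gamma\dot y+\omega^2y=0$$

between two consecutive zeros. Its speed is $V=|\dot y|$ and its energy is $(\dot y^2+\omega^2y^2)/2$. A *run* of length $L$ is a motion with speed $V>0$ such that $\dot V+\gamma V=0$ and $\int V=L$. Its energy is $V^2/2$. In both cases the energy decreases at the rate $\gamma V^2$.

**Lemma 3.1.** *Let $w$ be a profile on $I$ of cost at most $10^{-5}$, with scales in $[\sigma_-,\sigma_+]$, where $0<\sigma_-\le\sigma_+\le+\infty$. Let $0\le L\le\sigma_-/128$. Then $I$ can be covered by a locally finite alternating succession of flights and runs of length $L$, the first and last possibly incomplete, such that:*

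- *the speed is continuous;*
- *the energy stays in $[1/4,1/2]$;*
- *the frequencies are positive and lie in $[4/\sigma_+,256/\sigma_-]$.*

*Proof.* We start at $a=\min I$ with energy $1/2$, so that $V\le1$. The construction will maintain $V\le153w$. The total loss is then at most $153^2\cdot10^{-5}<1/4$.

*Step 1: a flight with its top at the center of a dip.* Let $J(c,\sigma)$ be a dip of $w$, so that $\int_{J(c,\sigma)}\gamma u_c^2\le10^{-5}\sigma^2$. Let $y$ solve the flight equation with $y(c)=h>0$ and $\dot y(c)=0$. On the interval around $c$ where $y\ge0$,

$$\dot y(t)=-\frac{\omega^2}{p(t)}\int_c^tpy,\qquad\text{hence}\qquad y\le h,\quad|\dot y|\le\omega^2h|u_c|. \tag{9}$$

Assume $4\le\omega\sigma\le51$ and $\omega h\le1$. Then $V\le51w$ while the flight stays in the dip.

Consider the descent, as long as it takes place in the dip. It loses at most $51^2\cdot10^{-5}\omega^2h^2<0.03\,\omega^2h^2$ of energy. While $y\ge h/2$, we have

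$$\omega^2hu_c/2\le|\dot y|\le\omega h,$$

so $u_c\le2/\omega$. While $0\le y\le h/2$, the energy bound gives $|\dot y|\ge\omega h/2$, so this phase lasts at most $1/\omega$. Since $\dot u_c\le1$, we have $u_c\le3/\omega<\sigma$ during the whole descent. Thus the flight either ends inside the dip or lasts until the end of $I$.

If it ends, then (9) gives $u_c\ge1/(2\omega)$ at that time. By Lemma 2.1(iv), $u_c\ge1/(3\omega)$ on the remainder of the dip. Hence $w\ge1/153$ there.

*Step 2: starting such a flight.* Suppose the particle takes off at a time $s\le c-\sigma/32$ with $|u_c(s)|\le\sigma/4$. Let $\omega^2$ be the first eigenvalue of

$$-(p\dot y)'=\omega^2py,\qquad y(s)=\dot y(c)=0 .$$

Take the positive eigenfunction with $\dot y(s)=V(s)$. The energy is nonincreasing, so $\dot y\ge\omega\sqrt{h^2-y^2}$ on $[s,c]$. Therefore $c-s\le\pi/(2\omega)$, which gives $\omega\sigma\le16\pi<51$. Moreover, by (9),

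$$\omega h\le\dot y(s)\le\omega^2h\sigma/4 .$$

So $\omega\sigma\ge4$, and $\omega h\le V(s)\le1$. Step 1 applies.

If the first dip satisfies $|u_c(a)|<\sigma/4$, we start in mid-flight with $\omega=4/\sigma$. The last displayed inequality shows that $y$ has no zero on $[a,c]$. We choose $h$ so that the initial energy is $1/2$.

*Step 3: waiting for the next dip.* Let $b$ be the end of the flight assigned to the preceding dip, or $b=a$ if there is none. Let $J(c,\sigma)$ be the next dip. Define $b\le\alpha<\beta<c$ by $|u_c(\alpha)|=\sigma/4$ and $|u_c(\beta)|=\sigma/8$. Then

$$\frac\sigma8=\int_\alpha^\beta(1+\gamma|u_c|)\le\beta-\alpha+8\cdot10^{-5}\sigma,$$

so $\beta-\alpha\ge\sigma/16$. On $[b,\beta]$ we have $w\ge1/153$. Hence $V\le153w$ there, and $\int_b^\beta\gamma<1/4$.

From time $b$, alternate runs with short flights of frequency $\omega=256/\sigma_-$. A run lasts at most $\sqrt2L\le\sigma_-/64$. During a flight, the polar angle $\theta$ of $(\dot y,\omega y)$ satisfies $\dot\theta=\omega+\gamma\sin\theta\cos\theta$. A short flight thus lasts between $3/\omega$ and $4/\omega=\sigma_-/64$.

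Consequently, some run ends at a time $s\in[\alpha,\alpha+\sigma/32]$, and Step 2 applies at that time. If no dip remains, we keep alternating runs and short flights. $\square$

### 3.2. Realization by a convex potential

We place each flight on its own ray and join the rays by curved arcs. The next lemma is proved in Appendix A.

**Lemma 3.2.** *In $\ell^2$ there are orthonormal vectors $e_n$, points $b_n$, and mutually congruent unit-speed $C^3$ arcs $\Gamma_n$, $n\ge0$, with the following properties. Each arc lies in a finite-dimensional subspace and passes through $0$. It leaves $b_n$ with tangent $-e_n$, reaches $b_{n+1}$ with tangent $e_{n+1}$, and has zero curvature at both ends. If $\Sigma$ is the union of the arcs and of the rays $b_n+\mathbb R_+e_n$, then*

$$\langle\Gamma_n''(s),Y-\Gamma_n(s)\rangle\ge0\quad\text{for all }n,\ s\text{ and }Y\in\Sigma, \tag{10}$$

$$\langle Y-b_n,e_n\rangle\le0\quad\text{for all }Y\in\Sigma\text{ outside the }n\text{-th ray}. \tag{11}$$

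**Theorem 3.1.** *Let $w$ be a profile as in Lemma 3.1. There are a convex $(C/\sigma_-)$-Lipschitz potential on $\ell^2$, minimal at $0$, and a solution on $I$ such that*

$$\|x\|\le C\sigma_+,\qquad1/4\le W\le1 .$$

*Here $C$ is universal. On any compact subinterval of $I$, the same bounds are achieved by a convex potential on some $\mathbb R^d$ with Lipschitz gradient.*

*Proof.* Dilate $\Sigma$ so that the arcs have length $L=\sigma_-/128$. Their curvature is then at most $C/\sigma_-$. Perform the motion of Lemma 3.1 on $\Sigma$, as follows.

- During the $n$-th flight, set $x=b_n+ye_n$, $F=\omega_n^2y^2/2$ and $\xi=\omega_n^2ye_n$.
- During the following run, move along $\Gamma_n$ with speed $V$, and set $F=0$ and $\xi=-V^2\Gamma_n''$.

Then $x$ is $C^1$ and $\ddot x+\gamma\dot x+\xi=0$. The function $\xi$ is locally Lipschitz in time. Since $\omega_ny\le1$, we have $\|\xi\|\le C/\sigma_-$ and $\|x\|\le C\sigma_+$.

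Add an index $*$ with $x(*)=0$, $F(*)=0$ and $\xi(*)=0$. For all $s,t\in I\cup\{*\}$,

$$F(s)\ge F(t)+\langle\xi(t),x(s)-x(t)\rangle. \tag{12}$$

If $t$ belongs to a run, this follows from (10). If $t$ belongs to the $n$-th flight, it follows from (11) and the convexity of $\frac12\omega_n^2\langle\cdot-b_n,e_n\rangle_+^2$. The potential

$$\Phi(Y)=\sup_{t\in I\cup\{*\}}\{F(t)+\langle\xi(t),Y-x(t)\rangle\}$$

has the required properties.

Now restrict to a compact subinterval, on which $x$ stays in a finite-dimensional subspace. Let $v$ solve $\ddot v+\gamma\dot v+\mu v=0$, with $v=\dot v=1$ at the left endpoint. Choose $\mu>0$ so small that $\dot v>0$ on the whole subinterval, and set $v(*)=0$. For small $\eta>0$, put

$$X=(x,\eta v),\qquad\tilde F=F+\tfrac12\mu\eta^2v^2,\qquad\tilde\xi=(\xi,\mu\eta v).$$

These data satisfy (12) with the additional margin $\frac12\mu\eta^2(v(s)-v(t))^2$. Since $\tilde\xi$ is Lipschitz in time, $\min\dot v>0$ and $v\ge1$, this margin is at least $\frac\nu2\|\tilde\xi(s)-\tilde\xi(t)\|^2$ for some $\nu>0$.

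This is the smooth convex interpolation condition of [17], and we recall the argument. Set

$$f(Y)=\sup_t\big\{\tilde F(t)+\langle\tilde\xi(t),Y-X(t)\rangle+\tfrac\nu2\|\tilde\xi(t)\|^2\big\}.$$

At $Y=X(s)-\nu\tilde\xi(s)$, the supremum is attained for $t=s$. The Moreau envelope of $f$ with parameter $\nu$ therefore has value $\tilde F(s)$ and gradient $\tilde\xi(s)$ at $X(s)$. It is convex and minimal at $0$. Its gradient is Lipschitz and bounded by $\sup\|\tilde\xi\|$. The curve $X$ is a solution for this potential, and the bounds hold when $\eta$ is small. $\square$

### 3.3. From the series to a profile

**Lemma 3.3.** *If $(\mathrm H_\gamma)$ fails, some half-line carries a profile of finite cost whose scales are all equal. If $\int_c^\infty u_c=+\infty$ for every $c$, the common scale can be taken arbitrarily small.*

*Proof.* If $\int_c^\infty u_c<+\infty$ for some $c$, then by (2) a single dip $J(c,\sigma)$ with $\sigma$ large will do. Assume the contrary.

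Choose $\delta$ such that $S_\delta([t_0,T])$ is bounded in $T$. Any smaller $\delta$ also works. Put $\sigma^2=\delta/162$. Cut the half-line into consecutive intervals $I_n=[s_n,s_{n+1}]$ with $A(I_n)=2\sigma^2$, and set

$$\tilde I_n=I_{n-4}\cup\dots\cup I_{n+4}.$$

By Lemma 2.1(ii), $A(\tilde I_n)\le\delta$. The intervals $\tilde I_n$ split into nine non-overlapping families, so the numbers $D_n=D(\tilde I_n)$ are summable. We consider only indices $n\ge n_0$, where $n_0$ is so large that $D_n\le\sigma^2/4$ for all of them.

Let $c_n$ realize $D_n$. By Lemma 2.1(i),

$$|u_{c_n}(t)|\ge\sigma\quad\text{if }t\in\tilde I_n\text{ and some }I_j\text{ lies between }c_n\text{ and }t. \tag{13}$$

Call $n$ *active* if $c_n\in I_{n-1}\cup I_n\cup I_{n+1}$. If $n$ is not active, then (13) gives $\int_{I_n}\gamma\le D_n/\sigma^2$.

Choose a maximal set of active indices with mutual distances at least $5$. For $j$ in this set, (13) shows that $J(c_j,\sigma)\subset\,]s_{j-2},s_{j+3}[$. These dips are therefore disjoint, and they define a profile $w$.

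By Lemma 2.1(iv), $w^2\le2u_{c_j}^2/\sigma^2$ on all of $\tilde I_j$. By maximality, these windows cover every $I_n$ with $n$ active. Thus

$$\int_{s_{n_0}}^\infty\gamma w^2\le3\sigma^{-2}\sum_nD_n<+\infty. \qquad\square$$

### 3.4. Proofs of the main theorems

*Proof of Theorem 1.1.* Assume (a). By (3) and superadditivity,

$$S_\delta([t_1,T])\ge S_\delta([t_0,T])-A([t_0,t_1])-\delta .$$

Theorem 2.1 then gives (b) and (c), on letting $T\to+\infty$ and then $\delta\to0$.

The coefficient in (d) has integrating factor $p\circ\varphi$. Under the change of time $\varphi$, the quantities $|u_c|$, $A$ and $D$ are multiplied by factors bounded above and below. So this coefficient also satisfies (a), and (d) follows from (b).

Lemma 3.3 shows that (e) implies (a). It remains to show that (b), (c) and (d) all fail when (e) fails.

Take a profile of finite cost with a common scale. We first make its cost at most $10^{-5}$. If all its dips are bounded, restrict it to $[a,+\infty[$, where $a$ is large and lies outside the dips. If a dip $J(c,\sigma)$ is unbounded, use it alone on $[a,+\infty[\,=[c,+\infty[$ and increase $\sigma$.

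Theorem 3.1 now contradicts (b).

It also gives, for each $T>a$, a smooth potential and a solution on $[a,T]$ with $W(T)\ge1/4$. The gradient is bounded on the whole space, independently of $T$. So the solution extends backward to $t_0$ with bounds independent of $T$. After a fixed dilation, this contradicts (c).

Finally, apply Lemma 3.1 with $L=0$ and reverse the sign of every second flight. Let $\omega(t)$ be the current frequency, extended by $1$ on $[t_0,a[$, and set $\tau=t_0+\int_{t_0}^t\omega$. The map $\varphi:\tau\mapsto t$ is bi-Lipschitz. The frequency changes only at zeros of $y$. Hence $Y=\omega y$ is a $C^1$ function of $\tau$, and it solves

$$Y''+\gamma(\varphi)\varphi'Y'+Y=0$$

with $Y^2+Y'^2\ge1/2$. Extending $Y$ backward contradicts (d). $\square$

*Proof of Theorem 1.2.* For (i), apply Theorem 3.1 with $\sigma_-=\sqrt\varepsilon$ and $\sigma_+=1/\sqrt\varepsilon$. Then dilate by a small universal multiple of $\sqrt\varepsilon$.

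For (ii), take an admissible solution with $\varepsilon<W\le1$ on $I$. Let $m$ be the least positive integer with $2^{m^2}>4/\varepsilon$, and set

$$\lambda=8\cdot64^m,\qquad\kappa=10^{-5}/(4\lambda^2).$$

Cut $I$ each time $W$ has been multiplied by $1-\kappa$. There are at most $1+\kappa^{-1}\ln(1/\varepsilon)$ pieces. On each piece, Theorem 2.2 gives a profile with scales in $[\sqrt\varepsilon/\lambda,1/\sqrt\varepsilon]$ and cost at most $4\lambda^2\kappa=10^{-5}$. So each piece is $(\varepsilon/\lambda^2)$-cheap. Both $\lambda^2$ and the number of pieces are at most $\Lambda$. $\square$

## 4. Some particular cases

We write $f\asymp g$ when $f/g$ lies between two positive constants. By (2), a single dip centered at $\min I$, with $\sigma^2=10^5(1+A(I))$, has cost at most $10^{-5}$. Theorem 1.2(i) therefore gives, for every $\gamma$ and a universal $c_0>0$,

$$\mathcal W(I)\ge\frac{c_0}{1+A(I)}. \tag{14}$$

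### 4.1. Case of a bounded coefficient

**Corollary 4.1.** *If $\gamma$ is bounded, then $(\mathrm H_\gamma)$ holds if and only if*

$$\int_{t_0}^\infty\gamma(t)\min\{1,\operatorname{dist}(t,Z)\}^2dt=+\infty$$

*for every set $Z\subset[t_0,+\infty[$ whose points have mutual distances bounded below.*

*Proof.* We have $|u_c(t)|\asymp|t-c|$ for $|t-c|\le1$, and $\int_c^\infty u_c=+\infty$ for every $c$. Given such a set $Z$, the dips centered on $Z$ with a small common scale are disjoint. Moreover, any profile with a small common scale and set of centers $Z$ satisfies $w\asymp\min\{1,\operatorname{dist}(\cdot,Z)\}$. Apply Theorem 1.1(e) and Lemma 3.3. $\square$

For nonincreasing $\gamma$, this reduces to the condition $\int^\infty\gamma=+\infty$ of [5].

### 4.2. Case $\inf\gamma>0$

In a bounded dip, $u_c$ needs time at least $\sigma/2$ to pass from $\sigma/2$ to $\sigma$. A profile of finite cost with a common scale therefore has finitely many dips, and the last one is unbounded. By (2) and Lemma 2.1(ii), $(\mathrm H_\gamma)$ is equivalent to $\int_{t_0}^\infty u_{t_0}=+\infty$. This is Smith's condition [15].

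### 4.3. Case of on–off damping

**Corollary 4.2.** *Let $\gamma=\gamma_n>0$ on successive intervals of lengths $T_n$, and $\gamma=0$ elsewhere. Assume that the gaps between these intervals have lengths at least $d>0$. Then $(\mathrm H_\gamma)$ holds if and only if*

$$\sum_n\gamma_nT_n\min\Big(T_n^2,\frac1{1+\gamma_n^2}\Big)=+\infty .$$

*Proof.* On an interval of length $\tau$ where $\gamma=k$, we have $u_c=(1-e^{-k(t-c)})/k$. Hence

$$A\asymp\min(\tau^2,\tau/k),\qquad D\asymp\min(k\tau^3,\tau/k).$$

Fix $\delta$, on which the constants may now depend. Cut the $n$-th interval into equal pieces with $A\le\delta$ and of length $\asymp\min(T_n,1+\gamma_n)$. Their total contribution to $S_\delta$ is comparable to the $n$-th term of the series.

Conversely, let $\delta<d^2/2$. An interval with $A\le\delta$ meets at most one damping interval, say the $n$-th, in a piece of length $\tau\le C\min(T_n,1+\gamma_n)$. Its value of $D$ is at most $C\gamma_n\tau\min(T_n^2,(1+\gamma_n^2)^{-1})$. Summing bounds $S_\delta$ by a multiple of the series. $\square$

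For these coefficients, the Pucci–Serrin condition (1) is thus necessary for each of (b), (c) and (d).

**Remark 4.1 (Boundedness is needed).** Let $\gamma=1$ on the intervals $[2^n,2^n+1]$ and $\gamma=0$ elsewhere. Then $(\mathrm H_\gamma)$ holds. On a sufficiently late half-line, however, the dips $J(2^n,2^n/8)$ form a profile of cost at most $10^{-5}$. Theorem 3.1 gives a Lipschitz convex potential and a solution, necessarily unbounded, with $W\ge1/4$.

**Remark 4.2 (Individual smooth potentials).** Let $\gamma$ consist of rectangular pulses of integral $1$ and width $2^{-n}/10$, starting at the times $3n$, $3n+1$ and $3n+\sqrt2$. By Corollary 4.2, $(\mathrm H_\gamma)$ fails. Nevertheless, $W\to0$ along every bounded solution when $\nabla\Phi$ is Lipschitz on bounded sets.

Indeed, $\int\gamma K<+\infty$. So $\int\gamma\|\dot x\|$ tends to zero on late intervals of fixed length, and the speed tends to zero at the pulses. By Gronwall's inequality, the motion is asymptotically symmetric in time about each pulse. Every locally uniform limit of $\|\dot x(3n+\cdot)\|$ is therefore even about $0$, $1$ and $\sqrt2$, and vanishes at $0$. It has the periods $2$ and $2\sqrt2$, so it is identically zero. The equation then gives $\nabla\Phi(x(3n))\to0$, and convexity gives $W\to0$.

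This arithmetic effect is not uniform in the potential, and it does not survive all changes of time, as (c) and (d) show.

### 4.4. Case of increasingly frequent pulses

Let $0<\beta<1$, $t_0=1$, and

$$s_n=n^{1/(1+\beta)},\qquad d_n=s_{n+1}-s_n\asymp s_n^{-\beta},\qquad\tau_n=10^{-4}2^{-n}d_n .$$

Take $\gamma=1/\tau_n$ on $[s_n,s_n+\tau_n]$, and $\gamma=0$ elsewhere. The series (1) formed with these pulses converges.

**Corollary 4.3.** *For this coefficient, $\mathcal W([1,T])\asymp T^{-\min(2\beta,\,1-\beta)}$ as $T\to+\infty$.*

*Proof.* The interval $[s_n,s_{n+2}]$ contains two pulses. On it, $|u_c(t)|\asymp|t-c|$, so $A\asymp D\asymp d_n^2$. There are $\asymp T^{1+\beta}$ such non-overlapping intervals in $[T/2,T]$. Theorem 2.1 with $\delta\asymp T^{-2\beta}$ gives the upper bound.

Each pulse multiplies $p$ by $e$, so $u_1\le Cd_n$ on $[s_n,s_{n+1}]$. Hence $A([1,T])\le CT^{1-\beta}$, and (14) gives the lower bound of order $T^{\beta-1}$.

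Finally, the dips $J(s_n,d_n/10)$ with $s_n\le T$ are disjoint and contain the pulses. Their cost is at most $100\sum(\tau_n/d_n)^2<10^{-5}$. Theorem 1.2(i) gives the lower bound of order $T^{-2\beta}$. $\square$

### 4.5. Case of a persistently active coefficient

**Corollary 4.4.** *Assume $\gamma\le M$ and $\int_t^{t+\tau}\gamma\ge m>0$ for all $t$. Then, for $|I|=T$ large,*

$$c_1T^{-1}\le\mathcal W(I)\le T^{-1}e^{c_2\sqrt{\ln T}},$$

*where $c_1,c_2>0$ depend only on $M$, $m$ and $\tau$.*

*Proof.* The functions $u_a$ are uniformly bounded on $[a,+\infty[$, so (14) gives the lower bound.

Let $w$ be a profile with scales at most $1/\sqrt\varepsilon$, and let $0<\eta\le\min(1,1/(2M))$. If $w(t)<\eta\sqrt\varepsilon$, then $t$ lies in a dip with $|u_c(t)|<\eta\min(\sigma,1)$. Since $\dot u_c\ge1/2$ whenever $u_c\le\eta$, this implies $|t-c|\le2\eta\min(\sigma,1)$.

The intervals $[c,c+\min(\sigma,1)[$ are disjoint. So in a window of length $\tau$, the set $\{w<\eta\sqrt\varepsilon\}$ has measure at most $4\eta(\tau+5)$. Choose $\eta$ with $4M\eta(\tau+5)\le m/2$. Each such window then costs at least $m\eta^2\varepsilon/2$.

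Thus $\varepsilon$-cheap intervals have length $\mathcal O(1/\varepsilon)$, and Theorem 1.2(ii) gives the upper bound. $\square$

The criteria obtained in this section are collected below.

| Coefficient | Equivalent form of $(\mathrm H_\gamma)$ |
|---|---|
| nonincreasing | $\int^\infty\gamma=+\infty$ |
| $\inf\gamma>0$ | $\int^\infty u_{t_0}=+\infty$ |
| bounded | $\int^\infty\gamma\min\{1,\operatorname{dist}(\cdot,Z)\}^2=+\infty$ for all separated $Z$ |
| on–off, with gaps bounded below | $\sum\gamma_nT_n\min(T_n^2,(1+\gamma_n^2)^{-1})=+\infty$ |

## 5. The perturbed system

**Theorem 5.1.** *Assume $(\mathrm H_\gamma)$, and let $g\in L^1(t_0,+\infty;\mathcal H)$. Then $W(t)\to0$ along every bounded solution of*

$$\ddot x+\gamma\dot x+\xi=g,\qquad\xi\in\partial\Phi(x).$$

*Proof.* We have $\dot W=-\gamma K+\langle g,\dot x\rangle$. Hence $\|\dot x\|$ is bounded by some $V$, the energy has a limit $E$, and $\int^\infty\gamma K<+\infty$.

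Suppose $E>0$. Choose $a$ such that $|W-E|\le E/128$ on $[a,+\infty[$, and let $R$ and $G$ bound $\|x-z\|$ and $\|\xi\|$. Let $r$ solve $\dot r+\gamma r=\|g\|$ with $r(a)=0$. Then $0\le r\le\|g\|_{L^1}$ and $\int_a^\infty\gamma r^2\le\|g\|_{L^1}^2$.

Since $p$ is nondecreasing,

$$A([s,t])=\iint_{s<\theta<\theta'<t}\frac{p(\theta)}{p(\theta')}\,d\theta\,d\theta'\ge\frac12\Big(\int_s^t\frac{p(s)}{p(\theta)}\,d\theta\Big)^2 .$$

Integrating $(p\dot x)'=p(g-\xi)$ therefore gives, whenever $A(I)\le\delta$,

$$\int_I\|\dot x\|\le(V+\|g\|_{L^1})\sqrt{2\delta}+G\delta .$$

Fix $\delta$ so small that $F$ oscillates by at most $E/32$ on every such $I\subset[a,+\infty[$. As in Theorem 2.1, there are two cases.

If $K>E/4$ somewhere on $I$, then $K\ge E/8$ on $I$, and $D(I)\le16\delta E^{-1}\int_I\gamma K$ by (3).

Otherwise, $q=\langle z-x,\dot x\rangle+Rr$ satisfies $\dot q+\gamma q\ge E/2$ on $I$. Lemma 2.1(iii) then gives $D(I)\le8R^2E^{-2}\int_I\gamma(K+r^2)$.

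Summing shows that $S_\delta([a,T])$ is bounded in $T$, contrary to $(\mathrm H_\gamma)$. $\square$

## Appendix A

*Proof of Lemma 3.2.* Two arcs must leave the same ray and then separate, with bounded curvature and without violating convexity. We achieve this through oscillations that accumulate at the branching point. A related mechanism underlies the nonuniqueness of motions under convex constraints [14].

*Step 1: two auxiliary functions.* There is $\zeta\in C^3(\mathbb R)$ such that

$$\zeta=0\ \text{ on }]-\infty,0],\qquad\zeta(t)=t-3\ \text{ for }t\ge1,\qquad\zeta\zeta''\le0,\qquad|\zeta''|\,\zeta'^2\le C|\zeta|. \tag{15}$$

To construct it, take the piecewise affine function with value $\frac52(-1)^k16^{1-k}$ at $2^{-k}$ for $k\ge1$, equal to $t-3$ for $t\ge1/2$. Round its $k$-th corner by convolution with an even nonnegative mollifier of width $\eta2^{-k}$, where $\eta$ is small and fixed. On that corner, $\zeta''$ has the sign opposite to $\zeta$, and $|\zeta|\asymp16^{-k}$. On $[2^{-k-1},2^{-k+1}]$, the first three derivatives are $\mathcal O(8^{-k})$, $\mathcal O(4^{-k})$ and $\mathcal O(2^{-k})$. This proves (15).

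Next, let $\vartheta$ be smooth, equal to $0$ on $]-\infty,-1]$ and to $\pi/2$ on $[2,+\infty[$, with $\vartheta'>0$ in between.

*Step 2: the arcs.* Take an orthonormal family $e_n,f_n,j_n^+,j_n^-,h_n$, $n\ge0$. Define planar curves $P_n$ by

$$P_n'=-\cos\vartheta\,e_n+\sin\vartheta\,f_n,\qquad P_n(3)=0 .$$

For a small $\epsilon>0$, set

$$Z_n^\pm=P_n+\epsilon\zeta j_n^\pm,\qquad b_n=P_n(-1),\qquad T_n^\pm=\frac{f_n+\epsilon j_n^\pm}{\sqrt{1+\epsilon^2}} .$$

For $t\le-1$, the curves $Z_n^\pm$ describe the $n$-th ray. For $t\ge2$, they are straight, have direction $T_n^\pm$, and pass through $0$ at $t=3$.

Given a large $B$, the arc $\Gamma_n$ consists of three parts:

1. the curve $Z_n^+$, from $t=-1$ to $t=3$;
2. the polygonal loop $0\to BT_n^+\to Bh_n\to BT_{n+1}^-\to0$;
3. the curve $Z_{n+1}^-$, from $t=3$ back to $t=-1$.

Round each of the three nonzero vertices of the loop by a smooth convex arc, lying in the plane of the corner and within distance $1$ of the vertex. Use the same roundings for all $n$, and parametrize by arc length.

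Along $Z_n^\pm([-1,3])$, the $e_n$-coordinate decreases from that of $b_n$ to $0$. It vanishes on the loops and on the curves and rays of other indices. This proves (11). It remains to verify (10) at points of nonzero curvature.

*Step 3: points of $Z_n^\pm$.* By symmetry, we treat $Z=Z_n^+$ and drop the indices. The curvature vector at $Z(t)$ is a positive multiple of

$$N=Z''-\tau Z',\qquad\tau=\frac{\epsilon^2\zeta'\zeta''}{1+\epsilon^2\zeta'^2},$$

all functions being evaluated at $t$. The orthogonal projection of $\Sigma$ onto $\operatorname{span}(e,f,j^+)$ is contained in $Z(\mathbb R)\cup P(\mathbb R)$. So it suffices to consider $Y=Z(s)$ and $Y=P(s)$.

We have

$$\langle P''(t),P(s)-P(t)\rangle=\vartheta'(t)\int_t^s\sin(\vartheta(r)-\vartheta(t))\,dr\ge0 .$$

This settles the case $t\notin[0,1]$, where $N=P''(t)$. For $t\in[0,1]$, the same expression is at least $\kappa\psi$, where $\kappa>0$ is a constant and

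$$\psi=\min(|s-t|^2,|s-t|).$$

Let $Y=Z(s)$. Since $N\perp Z'(t)$, we may replace $Y-Z(t)$ by $Z(s)-Z(t)-(s-t)Z'(t)$, whose norm is at most $C\psi$. Also $N=P''(t)+\mathcal O(\epsilon)$. Therefore

$$\langle N,Y-Z(t)\rangle\ge(\kappa-C\epsilon)\psi\ge0 .$$

Let $Y=P(s)$. For $\epsilon$ small we have $|\tau|\le\kappa$. Using $\zeta\zeta''\le0$, we obtain

$$\langle N,Y-Z(t)\rangle\ge\kappa\psi-|\tau||s-t|+\frac{\epsilon^2|\zeta\zeta''|}{1+\epsilon^2\zeta'^2}\ge-\frac{\tau^2}{4\kappa}+\frac{\epsilon^2}2|\zeta\zeta''| .$$

By (15), $\tau^2\le C\epsilon^4|\zeta\zeta''|$. The right side is thus nonnegative for small $\epsilon$, which we now fix.

*Step 4: the rounded corners.* At each corner, it suffices to show that the orthogonal projection of $\Sigma$ onto the plane of the corner lies in the rounded convex wedge.

Use the coordinates

$$(\alpha,\beta,\chi)=\big(\langle Y,T_n^+\rangle,\ \langle Y,T_{n+1}^-\rangle,\ \langle Y,h_n\rangle\big).$$

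Points of $\Sigma$ outside the $n$-th loop have coordinates $(\alpha,0,0)$ or $(0,\beta,0)$, with

$$-C\le\alpha,\beta\le B/(1+\epsilon^2).$$

Here $C$ is independent of $B$, because the rays are orthogonal to the vectors $T^\pm$.

At the vertex $BT_n^+$, the plane is $\{\beta=0\}$ and the wedge is $\{\chi\ge0,\ \alpha+\chi\le B\}$. The points above project into this wedge, at distance at least $B\epsilon^2/(1+\epsilon^2)$ from the vertex. The vertex $BT_{n+1}^-$ is treated in the same way.

At the vertex $Bh_n$, the plane is $\{\alpha+\beta+\chi=B\}$ and the wedge is $\{\alpha,\beta\ge0\}$. The point $(\alpha,0,0)$ projects to

$$\tfrac13(B+2\alpha,\ B-\alpha,\ B-\alpha).$$

For $B\ge2C$, this lies in the wedge, at distance at least $B/2$ from the vertex. The same holds for $(0,\beta,0)$.

Finally, the loop lies in the tetrahedron with vertices $0$, $BT_n^+$, $Bh_n$, $BT_{n+1}^-$, whose projection is contained in each of the three wedges. For a given corner, its rounded arc and its two adjacent straight edges lie on the boundary of the rounded wedge. The rest of the loop is within distance $1$ of the triangle formed by the other three vertices. It therefore projects at a distance of order $B$ from the vertex.

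Rounding removes only points within distance $1$ of the vertex. Hence (10) holds when $B$ is large. $\square$
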